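\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\mm}{\mathcal M}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Truncation Limits for Fused Lasso: A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{TS} showed that the selective test for the $k$th changepoint of the
one-dimensional fused lasso has the truncation interval
$[\lambda_{k+1},\lambda_{k-1}]$, whose endpoints are the two neighboring knots.
We give a short, self-contained proof under the same assumptions.
The residual divided by $\lambda$ is a weighted average of the directions of the
path, and the weights come from the spacings between the knots. Which constraints
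such an average meets with equality does not depend on the weights, as long as
they are positive. The knots can therefore be moved to any positions in the same
order without changing the selection. Both endpoints follow from this fact.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fused lasso \citep{Fused} fits a step function to a sequence of observations.
When its tuning parameter $\lambda$ is lowered, changepoints enter the fit at
values $\lambda_1>\lambda_2>\cdots$, called \emph{knots}. A test for the $k$th
changepoint must allow for the fact that the data chose its location.
Post-selection inference does so by moving the data along the direction of the
test and keeping only the points that lead to the same selection. Under Gaussian
noise, the reference distribution is a normal distribution truncated to this set.

\citet[Theorem~1]{TS} determined the set when the selection consists of the first
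$k$ changepoints with their order and signs. The statistic is $\lambda_k$, and it
can range from $\lambda_{k+1}$ to $\lambda_{k-1}$. Their proof uses least angle
regression (LARS). It computes the projections of the inactive predictors, writes
$\lambda_{k+1}$ as a maximum of candidate knots, and checks the selection
inequalities along a perturbed path. The check distinguishes the entering
predictor from the others, $k=1$ from $k\ge2$, and zero from nonzero denominators.

In this paper, we read the path upward from $\lambda=0$, where the residual
vanishes. The residual divided by $\lambda$ is then the average of its own slopes
over $(0,\lambda)$, and every slope satisfies the same linear inequalities.
An average with positive weights attains equality in one of them exactly when all
its terms do. Hence the selection depends on the order of the slopes and not on
how long each one lasts. This treats all predictors and all steps at once.
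Applied to the observed data, it shows that every value between the neighboring
knots preserves the selection. Applied to the perturbed data, it excludes the
values below the next knot. No candidate knots or explicit projections are computed.

\subsection{Related work}\label{subsec:related}

The truncated normal approach is due to \citet{Lee} and \citet{TibshiraniPSI}.
\citet{Hyun} developed it for the generalized lasso path. \citet{AD} obtained the
conditional joint law of the LARS knots under an irrepresentable condition, which
is a strict form of the bound in Lemma~\ref{lem:bound} for the inactive predictors.
For the fused lasso, that bound is attained between neighboring changepoints of
the same sign.

Our two lemmas are known, and we prove each in a few lines.
Lemma~\ref{lem:bound} is equivalent to Proposition~4 of \citet{TS}.
Lemma~\ref{lem:coord} is a general property of LARS; see
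\citet[equation~(5) and Lemmas~6--7]{GN}. The averaging idea has a precedent in
nonlinear spectral analysis, where \citet{Burger} relate penalized estimation to a
gradient flow through time averages of subgradients. In the same area,
\citet{Schmidt} and \citet[Theorem~4.3]{BB} find the path of a sum of orthogonal
nonlinear eigenvectors, which is close in spirit to Proposition~\ref{prop:move}.
Our contribution is to use averaging to identify the selected pairs, and to
derive the truncation interval from it.

Section~\ref{sec:prelim} defines the path and the truncation limits.
Section~\ref{sec:psi} contains the proof, and Section~\ref{sec:example}
illustrates it.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$, and let $1^n\in\mathbb R^n$ be the vector of ones. The model is
\begin{equation}\label{eq:model}
y\sim N(\mu,\sigma^2I_n),
\end{equation}
with $\mu$ unknown and $\sigma^2>0$ known. Write $\bar y$ for the average of the
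components of $y$, and set $\tilde y:=y-\bar y1^n$.

\subsection{Fused Lasso and LARS}\label{subsec:lars}

The fused lasso estimate minimizes
\begin{equation}\label{eq:fl}
\tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1,
\qquad (D\theta)_j:=\theta_{j+1}-\theta_j,
\end{equation}
over $\theta\in\mathbb R^n$. For $0\le j\le n$, let $X_j\in\mathbb R^n$ have $i$th
component $\mathbf 1_{\{i>j\}}-(n-j)/n$, so that $X_0=X_n=0$. The matrix
$X:=[X_1,\ldots,X_{n-1}]$ satisfies $DX=I_{n-1}$, and its columns form a basis of
the vectors with sum zero. Substituting $\theta=\bar y1^n+X\phi$ turns
\eqref{eq:fl} into the lasso with response $\tilde y$ and design $X$.
As in \citet{TS}, the entries and knots are those of LARS \citep{LARS} for
$(\tilde y,X)$. It is well known that this path solves \eqref{eq:fl}, and
Appendix~\ref{app:kkt} verifies it for completeness.

We recall the algorithm. A \emph{pair} is an element $(j,s)$ of
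$\{1,\ldots,n-1\}\times\{-1,1\}$. For a set $E$ of pairs with distinct indices,
let $\mm$ be its index set and $s_\mm$ its sign vector, and define
\[
v(E):=X_\mm(X_\mm^\top X_\mm)^{-1}s_\mm,\qquad v(\varnothing):=0,
\]
where $X_\mm$ consists of the columns indexed by $\mm$. Then
$sX_j^\top v(E)=1$ for $(j,s)\in E$.

LARS produces a continuous residual $r(\lambda)$, equal to $\tilde y$ for large
$\lambda$. A pair is \emph{active} at $\lambda>0$ if $sX_j^\top r(\lambda)=\lambda$.
As $\lambda$ is lowered, the residual moves with slope $dr/d\lambda=v(E)$, where
$E$ is the current set of active pairs. Thus active pairs stay active. A knot is a
positive $\lambda$ at which further pairs become active, and all of them are then
added to $E$. For every $y$, this gives knots and sets
\[
\infty=\lambda_0>\lambda_1>\cdots>\lambda_m>\lambda_{m+1}=0,
\qquad
\varnothing=E_0\subsetneq E_1\subsetneq\cdots\subsetneq E_m,
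\]
such that, for $0\le\ell\le m$ and finite $\lambda\in(\lambda_{\ell+1},\lambda_\ell]$,
\begin{align}
&r(\lambda)=r(\lambda_{\ell+1})+(\lambda-\lambda_{\ell+1})\,v_\ell,
\qquad v_\ell:=v(E_\ell), \label{eq:slope}\\
&sX_j^\top r(\lambda)\le\lambda\ \text{ for all pairs, with equality exactly for }
(j,s)\in E_\ell. \label{eq:active}
\end{align}
These two conditions restate the rule of the algorithm. A continuous function that
equals $\tilde y$ for large $\lambda$ and satisfies them, for some such knots and
sets, is therefore the LARS residual of $y$.

Letting $\lambda\downarrow0$ in \eqref{eq:active} gives $X^\top r(0)=0$. Since
$r(0)$ has sum zero, $r(0)=0$. Also,
\begin{equation}\label{eq:enter}
sX_j^\top v_{\ell-1}<1=sX_j^\top v_\ell
\qquad\text{for }(j,s)\in E_\ell\setminus E_{\ell-1},
\end{equation}
because $\lambda-sX_j^\top r(\lambda)$ is zero at $\lambda_\ell$ and positive just
above it. We write $\mm_\ell$ for the index set of $E_\ell$, $V_\ell$ for the span
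of $\{X_j\mid j\in\mm_\ell\}$, and $P_\ell$ for the orthogonal projection onto
$V_\ell$.

\subsection{Post-selection inference}\label{subsec:psi}

Fix a step $k$ with $1\le k\le m$. The only condition on the observed path is that
of \citet{TS}.

\begin{assumption}[One entry at a time]\label{ass}
For $1\le\ell\le k$, the set $E_\ell\setminus E_{\ell-1}$ consists of a single pair
$(j_\ell,s_\ell)$.
\end{assumption}

Ties after step $k$ are allowed. The test direction, the component of $y$
orthogonal to it, and the line through $y$ are
\begin{equation}\label{eq:eta}
\eta:=\frac{(I-P_{k-1})X_{j_k}}{s_k-X_{j_k}^\top v_{k-1}},\qquad
z:=y-\frac{\eta^\top y}{\|\eta\|_2^2}\,\eta,\qquad
y(t):=z+\frac{t}{\|\eta\|_2^2}\,\eta.
\end{equation}
The denominator of $\eta$ is nonzero by \eqref{eq:enter}. The values of the
statistic $\eta^\top y(t)=t$ that reproduce the first $k$ signed entries form the set
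\[
J(z):=\{\,t\in\mathbb R\mid\text{the path of $y(t)$ begins with the sets }
E_1,\ldots,E_k\,\}.
\]
The truncation limits are $\nu^-(z):=\inf J(z)$ and $\nu^+(z):=\sup J(z)$.

\section{PSI for the one-dimensional fused lasso}\label{sec:psi}

We first show that the knots are coordinates of $y$ that can be changed freely,
subject to their order. We then identify $J(z)$.

\subsection{The knots can be moved}\label{subsec:move}

The results of this subsection hold for every $y\in\mathbb R^n$, with or without
Assumption~\ref{ass}.

\begin{lemma}\label{lem:bound}
We have $|X_j^\top v_\ell|\le1$ for all $j$ and $\ell$.
\end{lemma}

\begin{proof}
Since $v_\ell$ has sum zero, $X_j^\top v_\ell$ is the sum of its components after
position $j$. Since $v_\ell\in V_\ell$, it is a step function with jumps only at
$\mm_\ell$. Hence $j\mapsto X_j^\top v_\ell$ is affine between consecutive points
of $\mm_\ell\cup\{0,n\}$, and at those points its values are $\pm1$ or $0$.
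\end{proof}

\begin{lemma}\label{lem:coord}
The vectors $w_\ell:=v_\ell-v_{\ell-1}$ $(1\le\ell\le m)$ are nonzero and lie in
$V_\ell\cap V_{\ell-1}^\perp$. They are orthogonal to each other and to $1^n$, and
\begin{equation}\label{eq:coord}
y=\bar y1^n+\sum_{\ell=1}^m\lambda_\ell w_\ell,
\qquad
\lambda_\ell=\frac{w_\ell^\top y}{\|w_\ell\|_2^2}.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v_\ell,v_{\ell-1}\in V_\ell$ differ by \eqref{eq:enter}, and they have
the same inner product with each $X_j$, $j\in\mm_{\ell-1}$. This proves the first
claim. Orthogonality follows because the spaces $V_\ell$ are nested and orthogonal
to $1^n$. Finally, \eqref{eq:slope} gives
\[
\tilde y=r(\lambda_1)-r(0)
=\sum_{\ell=1}^m(\lambda_\ell-\lambda_{\ell+1})v_\ell
=\sum_{\ell=1}^m\lambda_\ell w_\ell. \qedhere
\]
\end{proof}

\begin{prop}\label{prop:move}
For any $\tau_1>\cdots>\tau_m>0$, the path of
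$y^\tau:=\bar y1^n+\sum_{\ell=1}^m\tau_\ell w_\ell$ has the knots
$\tau_1,\ldots,\tau_m$ and the same sets $E_1,\ldots,E_m$ as the path of $y$.
\end{prop}

\begin{proof}
Set $\tau_0=\infty$ and $\tau_{m+1}=0$. Let $r^\tau$ be the continuous function
with $r^\tau(0)=0$ and slope $v_\ell$ on $(\tau_{\ell+1},\tau_\ell)$ for
$0\le\ell\le m$. It satisfies \eqref{eq:slope} with the knots $\tau_\ell$, and it
equals $\sum_\ell\tau_\ell w_\ell$, the centered version of $y^\tau$, for
$\lambda\ge\tau_1$. Only \eqref{eq:active} remains to be checked.

For finite $\lambda\in(\tau_{\ell+1},\tau_\ell]$,
\begin{equation}\label{eq:average}
\frac{r^\tau(\lambda)}{\lambda}
=\frac{\lambda-\tau_{\ell+1}}{\lambda}\,v_\ell
+\sum_{i=\ell+1}^m\frac{\tau_i-\tau_{i+1}}{\lambda}\,v_i.
\end{equation}
The weights are positive and sum to one. By Lemma~\ref{lem:bound}, every pair
therefore satisfies $sX_j^\top r^\tau(\lambda)\le\lambda$, with equality if and
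only if
\[
sX_j^\top v_\ell=\cdots=sX_j^\top v_m=1.
\]
This condition does not involve $\tau$. For $\tau=(\lambda_1,\ldots,\lambda_m)$ we
have $r^\tau=r$, so the pairs that satisfy it are exactly those of $E_\ell$.
Thus \eqref{eq:active} holds for every $\tau$.
\end{proof}

\subsection{Exact selective test}\label{subsec:test}

\begin{theorem}[\citealp{TS}]\label{thm:main}
Under Assumption~\ref{ass}, $\eta^\top y=\lambda_k$ and
$J(z)=(\lambda_{k+1},\lambda_{k-1})$. In particular,
\[
[\nu^-(z),\nu^+(z)]=[\lambda_{k+1},\lambda_{k-1}],
\]
where $\lambda_0=\infty$, and $\lambda_{k+1}=0$ if $\lambda_k$ is the last knot.
\end{theorem}

\begin{proof}
Both $\eta$ and $w_k$ lie in the one-dimensional space $V_k\cap V_{k-1}^\perp$, and
\[
\eta^\top w_k=\frac{X_{j_k}^\top(v_k-v_{k-1})}{s_k-X_{j_k}^\top v_{k-1}}=1.
\]
Hence $w_k=\eta/\|\eta\|_2^2$. By Lemma~\ref{lem:coord}, $\eta^\top y=\lambda_k$ and
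\begin{equation}\label{eq:line}
y(t)=y+(t-\lambda_k)w_k.
\end{equation}
That is, $y(t)$ is obtained by replacing the coefficient $\lambda_k$ in
\eqref{eq:coord} by $t$. If $\lambda_{k+1}<t<\lambda_{k-1}$, the coefficients
remain in order, and Proposition~\ref{prop:move} gives $t\in J(z)$.

Conversely, let $t\in J(z)$. The paths of $y(t)$ and $y$ share $E_1,\ldots,E_k$,
and hence $w_1,\ldots,w_k$. By \eqref{eq:line} and Lemma~\ref{lem:coord} applied to
$y(t)$, the first $k$ knots of $y(t)$ are $\lambda_1,\ldots,\lambda_{k-1},t$.
Thus $t<\lambda_{k-1}$. If $t\ge\lambda_k$, we are done. If $t<\lambda_k$, apply
Proposition~\ref{prop:move} to $y(t)$, raising its $k$th knot from $t$ to
$\lambda_k$ and keeping its other knots. By \eqref{eq:line}, the resulting vector
is $y$. So $\lambda_{k+1}$ is also the knot that follows $t$ on the path of $y(t)$,
or zero if there is none. In either case $\lambda_{k+1}<t$.
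\end{proof}

The limits are the same if the selection event is written as a closed polyhedron,
with weak inequalities in place of strict ones. Indeed, if finitely many affine
functions of $t$ are all positive at one point, here $t=\lambda_k$, then the set
where they are all nonnegative is the closure of the set where they are all positive.

The test follows in the usual way. For a given sequence of $k$ signed entries,
$\eta$ is a fixed vector, so $\eta^\top y$ and $z$ are independent under
\eqref{eq:model}. The sequence is selected exactly when $\eta^\top y\in J(z)$.
Given this event and $z$, the law of $\eta^\top y$ is therefore
$N(\eta^\top\mu,\sigma^2\|\eta\|_2^2)$ restricted to
$(\lambda_{k+1},\lambda_{k-1})$. Let $\Phi$ be the standard normal distribution
function and $\omega_k:=\|\eta\|_2^{-1}=\|v_k-v_{k-1}\|_2$. Under
$H_0:\eta^\top\mu=0$, the probability integral transform shows that
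\[
T_k=\frac{\Phi(\lambda_{k-1}\omega_k/\sigma)-\Phi(\lambda_k\omega_k/\sigma)}
{\Phi(\lambda_{k-1}\omega_k/\sigma)-\Phi(\lambda_{k+1}\omega_k/\sigma)}
\]
is conditionally uniform on $[0,1]$. This is the formula of the conservative
spacing test of \citet[Section~5.4]{TibshiraniPSI}, which is thus exact for the
fused lasso under this conditioning.

\section{A worked example}\label{sec:example}

We revisit the data $y=(0,0,1,5,5,1,1,1)^\top$ of \citet[Section~4.2]{TS}.
The path has three knots. Each row of correlations in Table~\ref{tab} is the linear
interpolation of the active signs, as in the proof of Lemma~\ref{lem:bound}.

\begin{table}[ht]
\centering
\caption{The entries, the knots, and the values $X_j^\top v_\ell$.}\label{tab}
\begin{tabular}{cccccccccc}
\toprule
$\ell$ & $(j_\ell,s_\ell)$ & $\lambda_\ell$ & $j=1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$\\
\midrule
1 & $(3,+1)$ & $17/4$ & $1/3$ & $2/3$ & $1$ & $4/5$ & $3/5$ & $2/5$ & $1/5$\\
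2 & $(5,-1)$ & $3$ & $1/3$ & $2/3$ & $1$ & $0$ & $-1$ & $-2/3$ & $-1/3$\\
3 & $(2,+1)$ & $2$ & $1/2$ & $1$ & $1$ & $0$ & $-1$ & $-2/3$ & $-1/3$\\
\bottomrule
\end{tabular}
\end{table}

An average of all three rows with positive weights has absolute value one only at
$j=3$. For the last two rows this happens at $j=3,5$, and for the last row alone at
$j=2,3,5$. These are the sets $\mm_1$, $\mm_2$, and $\mm_3$. At step $k=2$,
\[
y(t)=\tfrac74\,1^8+\bigl(\tfrac{17}{4}-t\bigr)v_1+(t-2)v_2+2v_3.
\]
The weights are positive exactly when $2<t<17/4$, in agreement with the truncation
interval reported by \citet{TS}.

\section{Concluding remarks}\label{sec:conclusion}

Moving the data along the test direction lengthens one spacing and shortens its
neighbor. The selection is preserved until one of the two reaches zero, and this
is why the truncation limits are the neighboring knots. More generally,
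Lemma~\ref{lem:coord} and Proposition~\ref{prop:move} show that the centered data
sharing the complete sequence $E_1,\ldots,E_m$ are exactly the combinations of
$v_1,\ldots,v_m$ with positive coefficients.

The step-function form of the design enters Section~\ref{sec:psi} only through
Lemma~\ref{lem:bound}. The proof therefore applies to LARS with any design of full
column rank for which that bound holds on every path, after projecting the response
onto the column space. Theorem~\ref{thm:main} is deterministic. Independent Gaussian
errors with known variance are needed only for the distribution of $T_k$.

\appendix
\section*{Appendix}

\section{Proof that LARS solves \eqref{eq:fl}}\label{app:kkt}

Fix a finite $\lambda\in(\lambda_{\ell+1},\lambda_\ell]$ and set
$\phi:=D(\tilde y-r(\lambda))$, so that $r(\lambda)=\tilde y-X\phi$.
The optimality conditions for the lasso are $|X_j^\top r(\lambda)|\le\lambda$ for
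all $j$, and $X_j^\top r(\lambda)=\lambda\operatorname{sign}(\phi_j)$ when
$\phi_j\ne0$. By \eqref{eq:active}, it suffices to show that $\phi_j=0$ for
$j\notin\mm_\ell$ and $s\phi_j\ge0$ for $(j,s)\in E_\ell$.

By \eqref{eq:slope}, $\phi$ is a nonnegative combination of $Dv_1,\ldots,Dv_\ell$.
For $i\le\ell$, write $c_j:=X_j^\top v_i$. These are the tail sums of $v_i$, so
\[
(Dv_i)_j=2c_j-c_{j-1}-c_{j+1}.
\]
This is zero for $j\notin\mm_i$, since $v_i$ has no jump there. For $(j,s)\in E_i$
we have $sc_j=1$, and Lemma~\ref{lem:bound} gives $s(Dv_i)_j\ge0$.
Since $E_i\subseteq E_\ell$, both conditions on $\phi$ follow. Hence
$y-r(\lambda)$ minimizes \eqref{eq:fl}, and it is the only minimizer by strict
convexity.

\end{document}
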